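# Uncapacitated Lot Sizing with Backlogging: A Short Proof of the Convex Hull Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Küçükyavuz and Pochet described the convex hull of solutions to the uncapacitated lot-sizing problem with backlogging by explicit inequalities in the original variables. Their proof relies on the exactness of a facility location reformulation and on an exchange argument for an auxiliary linear program. We give a short, self-contained proof of the same theorem, for arbitrary nonnegative demands, that needs neither. After normalizing the objective, we plot the optimal cost of serving each final segment of the horizon against the demand of that segment. For positive demands, the slopes of the lower convex envelope of these points specify one inequality that certifies optimality. Zero demands are handled by a limit. The exactness of the reformulation follows as a by-product.

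**Keywords** Lot sizing · backlogging · convex hull · lower convex envelope

## 1 Introduction

In the *uncapacitated lot-sizing problem with backlogging* (ULSB), known demands for one item must be met at minimum cost over $n$ periods. A demand may be produced on time, early or late. Each period with production incurs a setup cost, and all other costs are linear.

Barany, Van Roy and Wolsey [1] describe the convex hull of solutions when backlogging is forbidden, and van Hoesel, Wagelmans and Kolen [2] reprove their result by a dual algorithm. For ULSB, Pochet and Wolsey [6] give exact extended formulations, among them a facility location formulation. In [7] they give inequalities that suffice under Wagner–Whitin costs. Küçükyavuz and Pochet [4] obtain a complete description in the original variables. Their proof is the only one known to us, and our purpose is to simplify it.

We use the notation of [4]. Let $[i,j]=\{t\in\mathbb Z: i\le t\le j\}$ and $a^+=\max\{a,0\}$. Period $t$ has demand $d_t\ge 0$, and $d_{ab}=\sum_{t=a}^b d_t$. Empty sums are zero. The variables $x_t,y_t,s_t,r_t$ are the setup, production, inventory and backlog of period $t$. For costs $f,c,h,g$ of arbitrary sign, ULSB is

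$$\min\ \sum_{t=1}^n(f_tx_t+c_ty_t)+\sum_{k=1}^{n-1}(h_ks_k+g_kr_k)$$

subject to

$$s_{t-1}+y_t-r_{t-1}=d_t+s_t-r_t,\qquad t\in[1,n],\tag{1}$$

$$y_t\le d_{1n}x_t,\qquad t\in[1,n],\tag{2}$$

$$r_0=s_0=r_n=s_n=0,\tag{3}$$

$$y,s,r\ge0,\tag{4}$$

$$x\in\{0,1\}^n.\tag{5}$$

Write $\mathcal S$ for the convex hull of the feasible solutions and $\mathcal P$ for the linear programming relaxation. Equations (1) and (3) give

$$s_k-r_k=\sum_{j=1}^k(y_j-d_j),\qquad k\in[1,n].\tag{6}$$

Küçükyavuz and Pochet show that suitable prices for the periods determine a single valid inequality that proves optimality. We keep this idea. The difficulty is to show that the prices exist. In [4] this takes the exactness theorem of [6], an auxiliary linear program and its dual, and an exchange argument along a longest path in the support of an optimal solution. A further analysis of a projection cone, using total unimodularity, relates the real and integer forms of the inequalities.

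We instead write the prices down, as the slopes of a lower convex envelope. Each condition on the prices is then checked by adding or deleting periods in a production plan. The real and integer forms are related by counting and scaling. No result on lot sizing is assumed, and no linear program is solved or dualized.

The envelope is itself a known tool. Wagelmans, van Hoesel and Kolen [8] use it to speed up dynamic programming without backlogging, and they connect their algorithm with the dual of the facility location formulation. The geometric method is developed further in [3]. Levi, Roundy and Shmoys [5] construct optimal facility location duals for lot sizing by a primal-dual algorithm. Our contribution is the observation that, with backlogging, the slopes of the envelope satisfy all the conditions on prices needed in [4], together with its direct proof.

*Outline.* Section 2 presents the inequalities of [4] in both forms and proves their validity. Section 3 constructs the prices and proves that the description is complete. Section 4 concludes.

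## 2 Valid Inequalities for ULSB

We begin with a small example.

**Example 1** For $n=3$, consider

$$\begin{aligned}2y_1+3y_2+3y_3\le{}&(2d_1+d_2+d_3)x_1+(2d_1+3d_2+3d_3)x_2\\&+(d_2+3d_3)x_3+s_1+r_1+2r_2.\end{aligned}\tag{7}$$

A unit produced in period 3 contributes 3 to the left-hand side. If it serves period 1, the terms $r_1+2r_2$ pay for it in full. If it serves period 2, the term $2r_2$ pays 2 and the remaining 1 is charged to the setup. If it serves period 3, all 3 are charged to the setup. This explains the coefficient $d_2+3d_3$ of $x_3$. □

In general, let $\alpha\in\mathbb R^n_+$ and $\beta,\gamma\in\mathbb R^{n-1}_+$. For $i,t\in[1,n]$ define

$$\ell_{it}=\begin{cases}\beta_i+\dots+\beta_{t-1}&\text{if }t\ge i,\\ \gamma_t+\dots+\gamma_{i-1}&\text{if }t<i,\end{cases}\qquad\quad\delta_{it}=(\alpha_i-\ell_{it})^+.\tag{8}$$

Thus $\ell_{ii}=0$, and $\ell_{it}$ does not decrease as $t$ moves away from $i$ in either direction. The associated inequality is

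$$\sum_{i=1}^n\alpha_iy_i\le\sum_{i=1}^n\Big(\sum_{t=1}^n\delta_{it}d_t\Big)x_i+\sum_{k=1}^{n-1}(\beta_ks_k+\gamma_kr_k).\tag{9}$$

Inequality (7) is the case $\alpha=(2,3,3)$, $\beta=(1,0)$, $\gamma=(1,2)$. As in [4], we prove validity by splitting production according to the demand it serves.

**Theorem 1** (Küçükyavuz and Pochet [4]) *Inequality (9) is valid for $\mathcal S$ for all $\alpha,\beta,\gamma\ge0$.*

*Proof* Take a feasible solution, and let $Y_k=y_1+\dots+y_k$ and $D_k=d_{1k}$. By (6), $Y_n=D_n$. Let $\tilde y_{it}$ be the length of the intersection of the real intervals $(Y_{i-1},Y_i]$ and $(D_{t-1},D_t]$. Then $\sum_t\tilde y_{it}=y_i$ and $\sum_i\tilde y_{it}=d_t$. Also $\tilde y_{it}\le d_tx_i$, since $x_i=0$ forces $y_i=0$. For each $k\in[1,n-1]$, equation (6) gives

$$\sum_{i\le k<t}\tilde y_{it}=(Y_k-D_k)^+\le s_k,\qquad \sum_{t\le k<i}\tilde y_{it}=(D_k-Y_k)^+\le r_k.$$

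Since $\alpha_i\le\delta_{it}+\ell_{it}$, we obtain

$$\sum_i\alpha_iy_i\le\sum_{i,t}\delta_{it}\tilde y_{it}+\sum_{i,t}\ell_{it}\tilde y_{it}\le\sum_{i,t}\delta_{it}d_tx_i+\sum_k(\beta_ks_k+\gamma_kr_k).\qquad\square$$

The inequalities also appear in [4] in an integer form. We state it with the weights outside the index sets $S,L,R$ of [4] set to zero. Take nonnegative integers $u_1,\dots,u_n$, $\beta_1,\dots,\beta_n$ and $\gamma_0,\dots,\gamma_{n-1}$ such that

$$u_i\le\min\{\gamma_0+\dots+\gamma_{i-1},\ \beta_i+\dots+\beta_n\},\qquad i\in[1,n].$$

For $m\in[1,u_i]$, let $k(i,m)$ be the largest $k\in[0,i-1]$ with $\gamma_k+\dots+\gamma_{i-1}\ge m$. Let $k'(i,m)$ be the smallest $k\in[i,n]$ with $\beta_i+\dots+\beta_k\ge m$. Omitting the variables fixed at zero by (3), the inequality is

$$\sum_{i=1}^nu_iy_i\le\sum_{i=1}^n\Big(\sum_{m=1}^{u_i}d_{k(i,m)+1,\,k'(i,m)}\Big)x_i+\sum_{k=1}^{n-1}(\beta_ks_k+\gamma_kr_k).\tag{10}$$

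The counting identity in the next proof is also noted in [4].

**Proposition 1** *Inequalities (10) are exactly the inequalities (9) with $\alpha,\beta,\gamma$ integral.*

*Proof* By the definitions of $k$ and $k'$, a period $t$ lies in $[k(i,m)+1,k'(i,m)]$ if and only if $\ell_{it}<m$. This holds for exactly $(u_i-\ell_{it})^+$ values of $m\in[1,u_i]$. Hence (10) is (9) with $\alpha=u$. Conversely, given integral $\alpha,\beta,\gamma\ge 0$, take $u=\alpha$ and $\gamma_0=\beta_n=\max_i\alpha_i$. □

## 3 Linear Description of the Convex Hull

Let $X$ be the set of points that satisfy (1), (3), (4), the bounds $0\le x_t\le1$, and inequalities (9) for all real $\alpha,\beta,\gamma\ge0$. The following is Theorem 2 of [4].

**Theorem 2** (Küçükyavuz and Pochet [4]) *For all demands $d\ge0$,*

$$\mathcal S=\{(x,y,s,r)\in\mathcal P:(x,y,s,r)\text{ satisfies all inequalities (10)}\}=X.$$

The proof will reduce to objectives with $h=0$ and $f,g\ge0$. For such an objective, a unit produced in period $i$ for period $t$ costs

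$$q_{it}=c_i+\sum_{k=t}^{i-1}g_k.$$

In particular,

$$0\le q_{ik}-q_{i,k+1}\le g_k,\qquad i\in[1,n],\ k\in[1,n-1].\tag{11}$$

Given prices $v\in\mathbb R^n$, put

$$\alpha_i=(v_i-c_i)^+,\qquad\beta_k=v_k-v_{k+1},\qquad\gamma_k=g_k-\beta_k.\tag{12}$$

With $\ell_{it}$ as in (8), the sums telescope, both for $t\ge i$ and for $t<i$, to give

$$v_t-q_{it}=v_i-c_i-\ell_{it}.\tag{13}$$

The next proposition replaces Proposition 6 and Corollary 1 of [4], as well as the theorem of [6] on which that corollary depends.

**Proposition 2** *Let $d\ge0$, $h=0$ and $f,g\ge0$, and let $c$ be arbitrary. There is a vector $v\in\mathbb R^n$ such that*

*(i) $0\le v_k-v_{k+1}\le g_k$ for $k\in[1,n-1]$;*

*(ii) $\sum_{t=1}^nd_t(v_t-q_{it})^+\le f_i$ for $i\in[1,n]$;*

*(iii) $\sum_{t=1}^nd_tv_t$ is the cost of a feasible solution to ULSB.*

*Proof* A *plan* for $[t,n]$ is a map $\pi:[t,n]\to[1,n]$ that assigns a production period to each of these demands. Production periods before $t$ are allowed. The cost of the plan is

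$$\sum_{i\in\pi([t,n])}f_i+\sum_{j=t}^nd_jq_{\pi(j)j}.$$

Let $F_t$ be the least cost of a plan for $[t,n]$, and let $F_{n+1}=0$. A plan for $[1,n]$ gives a feasible solution of the same cost: set up in the periods it uses, and carry each demand $d_j$ from $\pi(j)$ to $j$. So (iii) holds if $\sum_td_tv_t=F_1$.

*The prices.* Suppose first that all demands are positive. Consider the lower convex envelope of the points

$$(d_{tn},F_t),\qquad t\in[1,n+1],$$

that is, the largest convex function on the real interval from $0$ to $d_{1n}$ that lies on or below all of them. Let $V_t$ be its value at $d_{tn}$, and let

$$v_t=(V_t-V_{t+1})/d_t$$

be its slope between $d_{t+1,n}$ and $d_{tn}$. By convexity, $v_1\ge\dots\ge v_n$. The endpoints and the corners of the envelope are among the given points, so

$$V_t\le F_t,\quad\text{with equality if }t=1,\ \ t=n+1,\ \text{ or }\ v_{t-1}>v_t.\tag{14}$$

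In particular, $\sum_td_tv_t=V_1-V_{n+1}=F_1$, which gives (iii).

*Condition (i).* Only the upper bound remains, and we may assume $v_k>v_{k+1}$. Then $V_{k+1}=F_{k+1}$ by (14). Take an optimal plan for $[k+1,n]$, and let $i$ be the period that serves $k+1$. Assigning period $k$ to $i$ as well requires no new setup. Deleting period $k+1$ from the plan saves at least $d_{k+1}q_{i,k+1}$, because $f\ge0$. With (14), these two facts give

$$\begin{aligned}d_kv_k&=V_k-V_{k+1}\le F_k-F_{k+1}\le d_kq_{ik},\\ d_{k+1}v_{k+1}&=V_{k+1}-V_{k+2}\ge F_{k+1}-F_{k+2}\ge d_{k+1}q_{i,k+1}.\end{aligned}$$

Hence $v_k-v_{k+1}\le q_{ik}-q_{i,k+1}\le g_k$ by (11).

*Condition (ii).* Fix $i$. By (i), the vectors $\beta,\gamma$ of (12) are nonnegative. Therefore (13) shows that $\{t:v_t>q_{it}\}$ is empty or an interval $[a,b]$. If it is empty, (ii) reads $0\le f_i$. Otherwise, either $b=n$ or

$$v_b>q_{ib}\ge q_{i,b+1}\ge v_{b+1}.$$

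In both cases $V_{b+1}=F_{b+1}$ by (14). Extending an optimal plan for $[b+1,n]$ by assigning all of $[a,b]$ to $i$, we get

$$\sum_{t=a}^bd_tv_t=V_a-V_{b+1}\le F_a-F_{b+1}\le f_i+\sum_{t=a}^bd_tq_{it}.$$

This is (ii).

*Zero demands.* If $d=0$, take $v=0$ and the zero solution. Otherwise, apply the construction to the demands $d_t+\varepsilon$ with $\varepsilon>0$, obtaining $v^\varepsilon$ and $F_1^\varepsilon$. As $\varepsilon\downarrow0$ we have $F_1^\varepsilon\to F_1$, since there are finitely many plans. The demand-weighted average of the entries of $v^\varepsilon$ is $F_1^\varepsilon/(d_{1n}+n\varepsilon)$, which stays bounded. By (i), every entry is within $\sum_kg_k$ of this average. So $v^\varepsilon$ converges along a sequence $\varepsilon\downarrow0$, and the limit satisfies (i), (ii) and $\sum_td_tv_t=F_1$. □

**Example 1 (cont.)** Let $d=(1,1,1)$, $f=(4,8,4)$, $c=(2,0,0)$, $g=(2,2)$ and $h=0$. Then $(F_1,F_2,F_3,F_4)=(10,6,4,0)$. The differences $F_t-F_{t+1}$ are $(4,2,4)$. They violate (i), so they cannot serve as prices. The lower envelope of $(0,0),(1,4),(2,6),(3,10)$ passes below the second point and gives $v=(4,3,3)$. Now (12) yields $\alpha=(2,3,3)$, $\beta=(1,0)$ and $\gamma=(1,2)$, which is inequality (7). □

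*Proof of Theorem 2.* Constraint (2) is inequality (9) with $\alpha$ a unit vector and $\beta=\gamma=0$, so $X\subseteq\mathcal P$. Both sides of (9) are continuous and positively homogeneous in $(\alpha,\beta,\gamma)$. A point that satisfies (9) for all integral triples therefore satisfies it for all rational triples, and then for all real ones. With Proposition 1, this proves the second equality. Theorem 1 gives $\mathcal S\subseteq X$, and it remains to prove $X\subseteq\mathcal S$.

By (6), the feasible solutions with $s_kr_k=0$ for all $k$ form a compact set $K$. The feasible set is $K+C$, where $C$ is the cone generated by the $n-1$ directions that raise $s_k$ and $r_k$ equally. Hence $\mathcal S=\operatorname{conv}(K)+C$ is closed. Fix $p=(x,y,s,r)\in X$ and a linear objective that is bounded below on $\mathcal S$. By the separating hyperplane theorem, it suffices to find a feasible solution that costs no more than $p$.

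We normalize the objective in two steps.

- Equation (6) holds throughout $X$, so we may use it to eliminate $s$ from the objective. After dropping a constant and renaming the coefficients, we have $h=0$. Boundedness along $C$ then gives $g\ge0$.
- We may assume $f\ge0$. Indeed, replace each negative $f_i$ by zero, and suppose that a feasible solution costs no more than $p$ under the new objective. Set its setup variables to 1 in those periods, which preserves feasibility and its new cost. Restoring each negative $f_i$ lowers the cost of this solution by $|f_i|$, and lowers that of $p$ by only $|f_i|x_i\le|f_i|$.

Take $v$ from Proposition 2 and define $\alpha,\beta,\gamma$ by (12). They are nonnegative by (i). Since $\ell_{it}\ge0$, identity (13) gives $\delta_{it}=(v_t-q_{it})^+$. Thus (ii) says that $f_i\ge\sum_t\delta_{it}d_t$. Multiplying (1) by $v_t$ and summing over $t$ gives

$$\sum_tv_t(y_t-d_t)=\sum_k\beta_k(s_k-r_k).$$

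Consequently, the cost of $p$ is

$$\begin{aligned}&\sum_td_tv_t+\sum_if_ix_i-\sum_i(v_i-c_i)y_i+\sum_k(\beta_ks_k+\gamma_kr_k)\\ &\quad\ge\sum_td_tv_t+\sum_{i,t}\delta_{it}d_tx_i-\sum_i\alpha_iy_i+\sum_k(\beta_ks_k+\gamma_kr_k)\\ &\quad\ge\sum_td_tv_t.\end{aligned}$$

The first inequality uses $x,y\ge0$, and the second is (9). By (iii), the last expression is the cost of a feasible solution. □

**Remark 1** The facility location formulation of [6] has additional variables $\tilde y,\lambda\ge0$. Its constraints are (3), $0\le x\le 1$ and

$$\sum_t\tilde y_{it}=y_i,\qquad\sum_i\tilde y_{it}=d_t,\qquad\tilde y_{it}\le d_tx_i,$$

$$s_k=\lambda_k+\sum_{i\le k<t}\tilde y_{it},\qquad r_k=\lambda_k+\sum_{t\le k<i}\tilde y_{it}.$$

The proof of Theorem 1 lifts every feasible solution to this polyhedron, with $\lambda_k=\min\{s_k,r_k\}$. Conversely, these constraints imply (1) and (4), and they imply (9) by the last display of that proof. The projection of the polyhedron therefore lies between $\mathcal S$ and $X$, and by Theorem 2 it equals $\mathcal S$. So the exactness theorem of [6], which is an ingredient of the proof in [4], is a consequence of the proof given here. □

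## 4 Concluding Remarks

We have proved the convex hull theorem of Küçükyavuz and Pochet, in both its integer and its real form, for all nonnegative demands. The argument rests on property (14): the envelope agrees with the optimal cost wherever the price drops, and these are the only places, apart from the ends of the horizon, where agreement is needed. We have not addressed which of the inequalities define facets, or how to separate them.
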